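# Uncomputable limits of DSOS and SDSOS hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Josz showed that the DSOS and SDSOS hierarchies can stop short of the global infimum of a convex problem. We ask where they can stop. For problems with rational data, their finite limits turn out to be exactly the left-computably enumerable real numbers, which include $\pi$ and Chaitin's constant. Each such number occurs for a convex quadratically constrained quadratic program with a fixed number of variables and constraints, a compact feasible set and a Slater point, on which the first Lasserre relaxation is exact. No algorithm can approximate the limit on this class. When the hierarchies do converge to the infimum, they can be slower than any prescribed computable rate. The same instances give the same limits with sums of nonnegative circuit polynomials as multipliers.

## 1. Introduction

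Let $f,g_1,\dots,g_m$ be polynomials in $x=(x_1,\dots,x_n)$ with rational coefficients, and let

$$
f^*:=\inf_x\ f(x)\quad\text{s.t.}\quad g_i(x)\geqslant 0,\quad i=1,\dots,m. \tag{1.1}
$$

A convex cone $\mathcal K$ of nonnegative polynomials gives the lower bounds

$$
\lambda_d:=\sup\Big\{\lambda\ :\ f-\lambda=\sum_{i=0}^m\sigma_ig_i,\ \ \sigma_i\in\mathcal K,\ \ \deg(\sigma_ig_i)\leqslant 2d\Big\}, \tag{1.2}
$$

where $g_0:=1$. We call $\lambda_\infty:=\sup_d\lambda_d$ the *limit* of the hierarchy and $f^*-\lambda_\infty$ its *gap*. Sums of squares give the Lasserre hierarchy [16], whose gap is zero when the quadratic module is Archimedean [18].

Call a monomial *even* if all its exponents are even. We consider three other cones.

- DSOS consists of the nonnegative combinations of even monomials and squares $(x^\alpha\pm x^\beta)^2$ [2]. It makes (1.2) a linear program.
- SDSOS consists of the sums of squares of polynomials with at most two terms [2]. It makes (1.2) a second-order cone program.
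- SONC consists of the sums of nonnegative circuit polynomials [12]. It contains SDSOS.

Say that $\mathcal K$ is *admissible* if it contains DSOS and each of its elements is a sum of nonnegative polynomials having at most one non-even monomial each. All three cones are admissible.

The literature tells us the following.

1. The gap can be positive. Josz [13] minimized $(x_1+x_2-2)^2$ over the unit disc and found the SDSOS bound to be $4(1-\sqrt2)$ at every order, a gap of $2$. Ahmadi and Majumdar [3] pointed to an earlier example on the sphere, and stressed that they had not claimed convergence for (1.2). Further obstructions appear in [8, 15], and for SONC in [6, 14].

2. Convergence can be restored by changing the form of the certificate [1, 19]. For some linear programming hierarchies that use products of constraints, polynomial rates are now known [9].

3. For the Lasserre hierarchy, finite convergence is NP-hard to decide [22], and the order at which it occurs can be unbounded along a family of univariate problems [10].

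These works leave open what (1.2) converges to when it misses $f^*$. In Josz's example the limit is algebraic, as a finite $f^*$ always is. One might therefore expect $\lambda_\infty$ to be the value of some other finite-dimensional semialgebraic problem, from which counterexamples could be recognized. We determine all possible limits and find that no such problem exists in general.

Section 2 presents the instances and the main theorem, which is proved in Section 3. Section 4 derives its consequences, and Section 5 concludes.

## 2. Counterexamples

The instances are built from infinite linear programs. Let $u=(u_1,\dots,u_p)$ and $v=(v_1,\dots,v_q)$, and let $\mathcal P$ be a finite list of rational linear combinations of the monomials $v_j$ and $u_iv_j$. We identify a tuple $V$ of functions $V_1,\dots,V_q$ on $\mathbb N^p$ with the linear functional $u^\alpha v_j\mapsto V_j(\alpha)$. The *lattice program* defined by $\mathcal P$ is

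$$
\gamma:=\sup_V\ V_1(0)\quad\text{s.t.}\quad 0\leqslant V_j(\alpha)\leqslant1,\quad V(u^\alpha P)\geqslant0\qquad(\alpha\in\mathbb N^p,\ j\leqslant q,\ P\in\mathcal P). \tag{2.1}
$$

Since $V=0$ is feasible, $\gamma\in[0,1]$. Without changing (2.1), we assume that $\mathcal P$ contains $0,v_1,\dots,v_q$ and that the absolute values of the coefficients of each $P\in\mathcal P$ sum to at most $1$.

Take the variables $x=(z_1,z_2,s,u,v)$ and set

$$
\begin{aligned}
h_k&:=(1+z_k)(1-s)+\tfrac12(2-z_k^2-s^2)\qquad(k=1,2),\\
h_0&:=(z_2-z_1)(1-s)+3-z_1^2-z_2^2-s^2,\\
G_1&:=z_1+z_2,\qquad G_2:=2-\tfrac12(z_1+z_2)^2,\\
Q&:=\|u\|^2+\|v\|^2,\qquad C:=3(p+q)+6.
\end{aligned}
$$

With $k\leqslant 2$, $i\leqslant p$ and $j\leqslant q$ running over positive integers, the problem is

$$
\boxed{
\begin{array}{lll}
\inf & f:=(z_1+s-4)^2-8z_2 & \\[2pt]
\text{s.t.} & z_k\geqslant0,\quad s\geqslant0,\quad 1-z_k^2\geqslant0,\quad 1-s^2\geqslant0 & \text{(a)}\\
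& h_0\geqslant0,\quad h_k\geqslant0 & \text{(b)}\\
& G_k+u_i-1\geqslant0,\quad G_k+1-u_i^2\geqslant0 & \text{(c)}\\
& 3-u_i\geqslant0,\quad 6+G_1\pm4v_j\geqslant0 & \text{(d)}\\
& C-Q+P\geqslant0\quad\text{for } P\in\mathcal P\cup\{v_1-s\} & \text{(e)}
\end{array}} \tag{2.2}
$$

It shares the five properties of the example in [13]:

1. it is convex;
2. its data have degree at most two, so $f$ and all $-g_i$ are sum-of-squares-convex;
3. its feasible set is compact;
4. it has the Slater point $z_1=z_2=s=\frac12$, $u=\mathbf 1$, $v=0$;
5. its quadratic module is Archimedean.

For convexity, the quadratic part of $h_k$ is $-\frac12(z_k+s)^2$. The bounds $|(z_2-z_1)s|\leqslant\frac12(z_1^2+z_2^2)+s^2$ and $|u_iv_j|\leqslant Q/2$ handle $h_0$ and (e). Properties 3 and 5 follow from (a) and from (e) with $P=0$.

The point $z_1=z_2=s=1$, $u=\mathbf 1$, $v=0$ is feasible with value $-4$. Moreover,

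$$
f+4=(2-z_1-s)^2+4(1-z_1)+4(1-s)+8(1-z_2),
$$

and for $\eta\in\{z_1,z_2,s\}$,

$$
2(1-\eta)=(1-\eta)^2+(1-\eta^2). \tag{2.3}
$$

Hence $f^*=-4$ and the first Lasserre relaxation is exact, whatever $\mathcal P$ is. The other hierarchies do depend on $\mathcal P$.

**Theorem 2.1.**

(i) *For every lattice program and every admissible cone, the limit of the hierarchy on (2.2) is $\lambda_\infty=-4-\gamma$.*

(ii) *From a Turing machine that enumerates a set $S\subseteq\mathbb Q\cap[0,1]$, one can compute a lattice program with $\gamma=\inf(S\cup\{1\})$. The integers $p$, $q$ and the length of $\mathcal P$ do not depend on the machine.*

## 3. Proof

Step 1 shows $\lambda_\infty\leqslant-4-\gamma$ for every admissible cone. Steps 2 and 3 show the reverse inequality for DSOS, the smallest admissible cone. Steps 4 and 5 prove (ii).

**Step 1: from the lattice program to a moment functional.** Let $V$ be feasible for (2.1) and put $\tau:=V_1(0)/2$. Write a monomial as $\nu=z_1^az_2^b\mu$ with $\mu=s^cu^\alpha v^\beta$. Call $\nu$ *$z$-even* or *$z$-odd* according to the parity of $a+b$, and *$v$-even* if $v^\beta$ is even. Define linear functionals $A$, $B$, $L$ by

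$$
A(\mu):=\begin{cases}1&\text{if $v^\beta$ is even,}\\0&\text{otherwise,}\end{cases}
\qquad
B(\mu):=\begin{cases}\tau&\text{if $v^\beta$ is even, $\alpha=0$ and $c$ is odd,}\\ V_j(\alpha)/2&\text{if $\beta_j$ is the only odd entry of $\beta$,}\\0&\text{otherwise,}\end{cases}
$$

$$
L(\nu):=\begin{cases}(-1)^aA(\mu)&\text{if $\nu$ is $z$-even,}\\ A(\mu)-B(\mu)&\text{if $\nu$ is $z$-odd.}\end{cases}
$$

On monomials in $z_1,z_2$ alone, $L$ is Josz's sequence [13], rescaled. We have $|L(\nu)|\leqslant1$ for all $\nu$, $L(\nu)=1$ if $\nu$ is even, and $|L(\nu)|\leqslant\frac12$ if $\nu$ is not $v$-even. Also, $L$ vanishes on multiples of $1-z_k^2$ and $1-s^2$. Since $L(z_k)=L(s)=1$ and $L(z_1s)=1-\tau$,

$$
L(f)=-4-V_1(0).
$$

Let $\delta(\nu)$ be $1$ if $\alpha=0$ and $0$ otherwise. We claim that for $g=1$ and for each constraint $g$ there are $\kappa,\kappa'\geqslant0$ with

$$
|L(g\nu)|\leqslant\kappa+\kappa'\delta(\nu)\ \text{ for all }\nu,\qquad L(g\nu)=\kappa+\kappa'\delta(\nu)\ \text{ for even }\nu. \tag{3.1}
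$$

We take $\kappa'=0$ except for $h_1$ and $h_2$.

(a) Take $\kappa=1$ for $g\in\{1,z_k,s\}$, and $\kappa=0$ for $1-z_k^2$ and $1-s^2$.

(b) The number $L((1-s)\nu)$ equals $(-1)^c\tau\delta(\nu)$ if $\nu$ is $z$-odd and $v$-even, and is zero otherwise. Exactly one of $\nu$ and $z_k\nu$ is $z$-odd, so $h_k$ satisfies (3.1) with $\kappa=0$ and $\kappa'=\tau$. The monomials $z_1\nu$ and $z_2\nu$ have the same $z$-parity, so $L(h_0\nu)=0$.

(c) Take $\kappa=2$ and let $R\in\{u_i-1,\,1-u_i^2\}$. Under $L$ we may replace $G_2$ by $1-z_1z_2$. If $\nu$ is $z$-even, then $L(R\nu)=0$ and $|L(G_k\nu)|\leqslant2$, with $L(G_k\nu)=2$ for even $\nu$. If $\nu$ is $z$-odd, then $L(G_k\nu)=0$ and $|L(R\nu)|\leqslant2$.

(d) Take $\kappa=2$ and $\kappa=8$ respectively. The values of $L(g\nu)$ are as follows, where $0\leqslant B\leqslant\frac12$ on monomials and $B(\mu)=0$ for even $\mu$.

| $\nu$ | $g=3-u_i$ | $g=6+G_1\pm4v_j$ |
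|---|---|---|
| $v$-even, $z$-even | $2(-1)^a$ | $6(-1)^a+2-2B(\mu)$ |
| $v$-even, $z$-odd | $2-3B(\mu)$ | $6-6B(\mu)\mp4B(v_j\mu)$ |
| not $v$-even | modulus at most $\frac32+\frac12$ | modulus at most $3+1+4$ |

(e) Take $\kappa=C-p-q+A(P)$, which is at least $2(p+q)+5$. If $\nu$ is not $v$-even, then $|L(g\nu)|\leqslant\frac12(C+p+q)+2\leqslant\kappa$. If $\nu$ is $v$-even and $z$-even, then $L(g\nu)=(-1)^a\kappa$. If $\nu$ is $v$-even and $z$-odd, then

$$
L(g\nu)=\kappa-(C-q)B(\mu)-B(P\mu).
$$

Here $B(P\mu)$ equals $\frac12V(u^\alpha P)$ for $P\in\mathcal P$, and $\frac12V_1(\alpha)-B(s\mu)$ for $P=v_1-s$. In both cases it lies in $[0,\frac12]$, because $V$ is feasible. As $\frac12(C+1)\leqslant\kappa$, we get $0\leqslant L(g\nu)\leqslant\kappa$. This proves (3.1).

Now let $\sigma$ be a nonnegative polynomial with at most one non-even monomial. As is customary for SONC polynomials (see [14]), replace the coefficient of that monomial by minus its absolute value, and call the result $\hat\sigma$. This amounts to changing the sign of at most one variable, so $\hat\sigma\geqslant0$. By (3.1),

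$$
L(\sigma g)\geqslant\kappa\,\hat\sigma(1,1,1,\mathbf 1,\mathbf 1)+\kappa'\,\hat\sigma(1,1,1,0,\mathbf 1)\geqslant0.
$$

Applying $L$ to a certificate in (1.2) gives $\lambda\leqslant-4-V_1(0)$. Hence $\lambda_\infty\leqslant-4-\gamma$.

**Step 2: passing to high powers of $z_1$ and $z_2$.** Let $M$ be the cone of all sums $\sum_{i=0}^m\sigma_ig_i$ with DSOS multipliers of any degree. It is closed under multiplication by even monomials. Call a linear functional *positive* if it is nonnegative on $M$.

By (a) and (e), $C-x_i^2\in M$ for every variable $x_i$. By induction $C^{|\alpha|}-x^{2\alpha}\in M$, and adding $(1\pm x^\alpha)^2$ gives $1+C^{|\alpha|}\pm2x^\alpha\in M$. Since (2.2) is feasible, it follows that

$$
\omega(\varphi):=\inf\{t:t-\varphi\in M\}
$$

is a finite sublinear functional on $\mathbb R[x]$. The Hahn–Banach theorem gives a linear $L\leqslant\omega$ with $L(-f)=\omega(-f)$. This $L$ is positive, $L(1)=1$, and $L(f)$ is the DSOS limit. So it suffices to prove $L(f)\geqslant-4-\gamma$ for every positive $L$ with $L(1)=1$.

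First let $L$ be any positive functional, and let $\xi,\eta\in\{z_1,z_2,s\}$. The sequence $N\mapsto L((1-\xi^2)\eta^{2N})$ lies in $[0,L(1)]$. It is convex because $(\eta^N-\eta^{N+2})^2(1-\xi^2)\in M$. It is therefore nonincreasing, and so $L((1-\xi^2)(1-\eta^2))\geqslant0$. With (2.3), this gives

$$
L\big((1-\xi^2)(1-\eta)\big)\geqslant0. \tag{3.2}
$$

Define

$$
(T_kL)(\varphi):=\lim_{N\to\infty}L(z_k^{2N}\varphi).
$$

For DSOS $\varphi$ the sequence is nonnegative and nonincreasing. Such $\varphi$ span $\mathbb R[x]$, so the limit always exists. The functional $T_kL$ is positive, vanishes on multiples of $1-z_k^2$, and satisfies

$$
T_kL(1)\leqslant L(1),\qquad T_kL(1-\eta)\leqslant L(1-\eta),\qquad T_kL(wz_k)=T_kL(w) \tag{3.3}
$$

for every even monomial $w$. The second relation follows from (3.2) applied to the positive functionals $L(z_k^{2N}\,\cdot\,)$. The third holds because $w(1-z_k)^2$ and $w(1-z_k)^2z_k$ lie in $M$ and are congruent to $\pm2w(1-z_k)$ modulo $1-z_k^2$.

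Put $H_k:=(1-z_k)(3-s)$ and $F_k:=4(1-z_k)-(1-z_k)^2s$. Expanding gives

$$
\begin{aligned}
(1-z_k^2)F_k&=2(1-z_k)^2h_k+(1-z_k^2)^2s+(1-z_k)^2(z_k^2+s^2+2z_k),\\
2H_k&=F_k+(1-z_k)^2+(1-z_k^2)(1-s).
\end{aligned}
$$

The first right-hand side lies in $M$, so $L(z_k^{2N}F_k)$ is nonincreasing in $N$. The second identity, with (3.2) and (3.3), then yields

$$
2L(H_k)\geqslant L(F_k)\geqslant T_kL(F_k)=2\,T_kL(H_k). \tag{3.4}
$$

We need two more identities:

$$
\begin{aligned}
f+4&=2\big[H_1+4(1-z_2)+2(1-s)\big]+(1-z_1)^2+(1-s)^2,\\
H_1+4(1-z_2)+2(1-s)&=H_2+h_0+(1-z_1)^2+(1-z_2)^2+(1-s)^2.
\end{aligned}
$$

Suppose now that $L(1)=1$, and set $\Lambda:=T_2T_1L$. These identities, (3.3) and (3.4) give

$$
\begin{aligned}
L(f)+4&\geqslant2\,T_1L\big(H_1+4(1-z_2)+2(1-s)\big)\\
&\geqslant2\,T_1L(H_2)\geqslant2\Lambda(H_2)=-2\Lambda\big((1-z_2)s\big).
\end{aligned} \tag{3.5}
$$

The functional $\Lambda$ is positive and $\Lambda(1)\leqslant1$. For both $k$, it vanishes on multiples of $1-z_k^2$ and satisfies $\Lambda(wz_k)=\Lambda(w)$ for even $w$. We thus have exact equations to work with, although (2.2) is strictly feasible.

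**Step 3: from $\Lambda$ back to the lattice program.** Let $w$ be an even monomial and $R\in\{u_i-1,\,1-u_i^2\}$. Modulo $1-z_1^2$ and $1-z_2^2$,

$$
(z_1-z_2)^2(G_1+R)+(z_1+z_2)^2(G_2+R)\equiv4R.
$$

Hence $\Lambda(wR)\geqslant0$ by (c). The three polynomials $w(1-u_i)^2$, $w(1-u_i^2)$ and $2w(u_i-1)$ sum to zero, so $\Lambda$ vanishes on each of them. That is, $\Lambda(wu_i)=\Lambda(wu_i^2)=\Lambda(w)$.

We extend this by induction on $|\alpha|$ to

$$
\Lambda(wu^\alpha)=\Lambda(wz_ku^\alpha)=\Lambda(w)\qquad(\alpha\in\mathbb N^p). \tag{3.6}
$$

The case $\alpha=0$ is known. Let $\nu$ be $u^\alpha$ or $z_ku^\alpha$, and suppose $\Lambda(w\nu)=\Lambda(w)$. Then

$$
\begin{aligned}
0&\leqslant\Lambda\big(w(1-\nu)^2(3-u_i)\big)=2\Lambda(w\nu u_i)-2\Lambda(w),\\
0&\leqslant\Lambda\big(w(1-\nu u_i)^2\big)=2\Lambda(w)-2\Lambda(w\nu u_i),
\end{aligned}
$$

which completes the induction.

By (3.6), $\Lambda$ vanishes on $(u^\alpha-u^\beta)^2(6+G_1)$. The two signs in (d) then force $\Lambda((u^\alpha-u^\beta)^2v_j)=0$. Thus $\psi(\alpha):=\Lambda(u^\alpha v_j)$ satisfies $2\psi(\alpha+\beta)=\psi(2\alpha)+\psi(2\beta)$. Taking $\beta=0$ and substituting back gives $\psi(\alpha+\beta)=\psi(\alpha)+\psi(\beta)-\psi(0)$, so $\psi$ is affine.

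Define

$$
V_j(\alpha):=2\Lambda\big((1-z_2)u^\alpha v_j\big),\qquad b_\alpha:=(1-z_2u^\alpha)^2.
$$

For $P\in\mathcal P$, the affine property gives $\Lambda((1+u^{2\alpha})P)=2\Lambda(u^\alpha P)$, and hence $\Lambda(b_\alpha P)=V(u^\alpha P)$. By (3.6), $\Lambda(b_\alpha w)=0$ for every even $w$. Multiplying (e) by $b_\alpha$ therefore gives

$$
V(u^\alpha P)\geqslant0\qquad(P\in\mathcal P),
$$

and in particular $V_j\geqslant0$. Multiplying $6+G_1-4v_j$ by $b_\alpha$ gives

$$
4V_j(\alpha)\leqslant\Lambda(b_\alpha G_1)=2\Lambda(1)-2\Lambda(z_1z_2u^\alpha)\leqslant4\Lambda(1)\leqslant4,
$$

where we used $\Lambda((1+z_1z_2u^\alpha)^2)\geqslant0$. So $V$ is feasible for (2.1).

Finally, multiplying $C-Q+v_1-s$ by $b_0$ gives $2\Lambda((1-z_2)s)\leqslant V_1(0)\leqslant\gamma$. Together with (3.5), this proves (i).

**Step 4: lattice programs express cheapest runs.** A *priced machine* has finitely many states, including an initial and a final one, and a vector $\alpha\in\mathbb N^p$ of counters, initially zero. It has finitely many transitions, chosen nondeterministically. Each transition does nothing, increments a counter, decrements a positive counter, or pays the amount $\theta^\alpha$, where $\theta\in\mathbb Q_{>0}^p$ depends on the transition. The *value* of the machine is the smaller of $1$ and the infimum of the total payment over all runs that reach the final state.

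Introduce a function $V_r$ for each state $r$, with $r=1$ initial, and a function $E_t$ for each paying transition $t$. Require $V_r\leqslant0$ for the final state. For a transition $t$ from $r$ to $r'$, require for all $\alpha$:

$$
\begin{array}{ll}
V_r(\alpha)\leqslant V_{r'}(\alpha)&\text{if $t$ does nothing,}\\
V_r(\alpha)\leqslant V_{r'}(\alpha+e_i)&\text{if $t$ increments counter $i$,}\\
V_r(\alpha+e_i)\leqslant V_{r'}(\alpha)&\text{if $t$ decrements counter $i$,}\\
V_r(\alpha)\leqslant V_{r'}(\alpha)+E_t(\alpha),\quad E_t(\alpha+e_i)=\theta_iE_t(\alpha)\ \ (i\leqslant p)\quad&\text{if $t$ pays $\theta^\alpha$.}
\end{array}
$$

Let $\rho\geqslant1$ be a rational upper bound on all the $\theta_i$, and require every function to lie between $0$ and $\rho^{|\alpha|}$. After all functions are divided by $\rho^{|\alpha|}$, maximizing $V_1(0)$ is a lattice program.

Its value is the value of the machine. Indeed, a feasible point has $E_t(\alpha)\leqslant\theta^\alpha$, so summing along a run bounds $V_1(0)$ by the total payment. Also $V_1(0)\leqslant1$. Conversely, take $E_t(\alpha)=\theta^\alpha$, and let $V_r(\alpha)$ be the smaller of $1$ and the infimal payment from $(r,\alpha)$ to the final state. This point is feasible and attains the bound.

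**Step 5: payments replace zero tests.** Consider nondeterministic counter machines that can increment a counter, decrement a positive counter, test that a counter is zero, and print a binary digit. By the universality of counter machines [17], there is one such machine $\mathfrak U$, with counters $c_1,\dots,c_l$, with the following property. From an enumeration of a set of binary words, one can compute $a\in\mathbb N$ such that the accepting runs from $(a,0,\dots,0)$ print exactly these words. (The machine guesses and prints a word, stores it in a counter, and waits for it to appear in the enumeration.)

Choose $a$ for the set of words $y$ whose binary fraction $0.y$ is at least some element of $S$. The infimum of these fractions and $1$ is $\inf(S\cup\{1\})$.

We simulate $\mathfrak U$ by a priced machine with counters $U,Y,D$ and $X_i^\pm$, $i\leqslant l$. To *guess* a counter is to increment and decrement it at will. To *require* $\ell<0$, where $\ell$ is an integer linear form in the counters, is to pay $2^\ell$. The machine first guesses $U$ and all $X_i^\pm$, and requires

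$$
X_i^-<(c_i+1)U<X_i^+ \tag{3.7}
$$

for the initial values $c=(a,0,\dots,0)$. It then follows the instructions of $\mathfrak U$, translated as follows.

- *Test $c_i=0$.* Require $X_i^+<2U$.
- *Add $\epsilon=\pm1$ to $c_i$.* If $\epsilon=-1$, first require $X_i^->U$. Guess $Y$, require $Y<X_i^-+\epsilon U$, guess $X_i^-$, and require $X_i^-<Y$. Then guess $Y$, require $Y>X_i^++\epsilon U$, guess $X_i^+$, and require $X_i^+>Y$.
- *Print a digit.* Increment $D$, and pay $2^{-D}$ if the digit is $1$.

Suppose that a run reaches the final state and pays less than $1$. Then all its requirements are true, so $U>0$ and (3.7) holds after each simulated instruction. A zero test therefore occurs only when $c_i<1$, and a decrement only when $c_i>0$. The run thus follows an accepting run of $\mathfrak U$. If the latter prints $y$, the payment is at least $0.y$.

Conversely, take an accepting run of $\mathfrak U$ that has $K$ instructions and prints $y$. For $N\geqslant1$, choose $U=(2K+2)N$ and $X_i^\pm=(c_i+1)U\pm N$. Make each later guess so that the requirement following it holds with margin exactly $N$. Then $X_i^\pm$ stays within $(2K+1)N=U-N$ of $(c_i+1)U$. Consequently all guessed values are nonnegative, and every requirement costs at most $2^{-N}$. The number of requirements does not depend on $N$, so the payment tends to $0.y$ as $N\to\infty$.

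The priced machine therefore has value $\inf(S\cup\{1\})$. The integer $a$ enters only through the vectors $\theta$ of two initial requirements, so the size of the lattice program is fixed. This proves (ii). $\square$

## 4. Discussion

We begin with the question of the introduction. A real number is *left-computably enumerable* if some Turing machine enumerates the rationals below it. For DSOS and SDSOS and rational $t$, the statement $\lambda_d>t$ is a first-order sentence over the reals, and is therefore decidable [21].

**Corollary 4.1.** *A real number is the limit of the DSOS hierarchy on some problem with rational data if and only if it is left-computably enumerable. The same holds for SDSOS. The problem can always be taken of the form (2.2), of fixed size, with an integer added to the objective.*

*Proof.* A rational $t$ is below $\lambda_\infty$ exactly when $\lambda_d>t$ for some $d$, and such $t$ can be enumerated. Conversely, let $\zeta$ be left-computably enumerable. Apply Theorem 2.1 to $S=\{t\in\mathbb Q\cap[0,1]:t>\lceil\zeta\rceil-\zeta\}$, and add $4+\lceil\zeta\rceil$ to $f$. $\square$

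In particular, there is a convex quadratically constrained quadratic program with minimum $1$ whose DSOS and SDSOS bounds increase to Chaitin's constant [4].

Next, Josz [13] raised the possibility that some power flow instances, on which a related second-order cone relaxation had failed, are themselves counterexamples. No general procedure can settle questions of this kind for (1.2).

**Corollary 4.2.** *Fix an admissible cone. On the instances of Theorem 2.1, no algorithm distinguishes gap $0$ from gap $1$. Hence no algorithm computes $\lambda_\infty$ with error less than $\frac12$. Deciding whether the gap is zero is $\Pi^0_2$-complete.*

*Proof.* Given a Turing machine, let $S=\{0\}$ if it halts and $S=\emptyset$ otherwise. The gap is $0$ in the first case and $1$ in the second.

The condition $\inf(S\cup\{1\})=0$ is $\Pi^0_2$. For hardness, let $S=\{1/k:k\in W\}$, where $W$ is a computably enumerable set of positive integers. The gap vanishes exactly when $W$ is infinite, which is a $\Pi^0_2$-complete property [20]. $\square$

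Even when the gap is zero, there is no general rate of convergence.

**Corollary 4.3.** *Let $(\varepsilon_d)_{d\geqslant1}$ be a computable nonincreasing sequence of rationals in $(0,1]$ that tends to $0$. There is an instance of Theorem 2.1 on which the DSOS and SDSOS hierarchies both converge to $f^*$, and both satisfy $f^*-\lambda_d\geqslant\varepsilon_d$ for every $d\geqslant1$.*

*Proof.* By Kleene's recursion theorem [20], a Turing machine may use its own code, and hence may compute the instance that Theorem 2.1 assigns to it. Let it output $\varepsilon_1$. Then, for $d=1,2,\dots$, let it decide whether the SDSOS bound of this instance satisfies $f^*-\lambda_d\geqslant\varepsilon_d$. If so, it outputs $\varepsilon_{d+1}$. Otherwise it stops.

If it stopped at stage $d$, then $S=\{\varepsilon_1,\dots,\varepsilon_d\}$, and so $f^*-\lambda_d\geqslant f^*-\lambda_\infty=\varepsilon_d$, a contradiction. So every test succeeds, and the gap is $\inf_d\varepsilon_d=0$ for both cones. The DSOS bounds are at most the SDSOS bounds. $\square$

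The error can thus decay more slowly than $1/\log\log d$, or than the reciprocal of the inverse Ackermann function. This contrasts with the polynomial rates in [9].

Finally, we comment on the method and its scope. Step 5 adapts two ideas from verification. Costs are used to enforce zero tests by Chatterjee, Henzinger and Otop [5], and Henzinger and Raskin [11] showed that counter machines can be simulated without exact equalities. The main new ingredient is the exact embedding of Steps 1–3. Undecidability is also known for noncommutative hierarchies, see for example [7], but there it is inherited from the optimization problem. In (2.2) the minimum and a minimizer are known in advance, and the undecidability comes from the relaxation alone.

Our results concern (1.2) with the constraints as given. We make no claim about the variants that premultiply by $(x_1^2+\dots+x_n^2)^r$, and the convergent schemes of [1, 19] are unaffected. We have not tried to minimize the number of variables, and we do not know whether the limit is computable when all constraints are linear.

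## 5. Conclusion

The limit of the DSOS or SDSOS hierarchy can by definition be approached from below by an algorithm, and this is the only restriction on it. That remains so for strictly feasible convex quadratically constrained programs of fixed size, which a single semidefinite program solves. On this class the limit cannot be computed, convergence to the infimum cannot be recognized, and no computable rate covers all the convergent instances.
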